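# Tree supports in the thin-layer limit of a phase field approach to additive manufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar phase field problem of structural optimization is considered, in which deformations under gravity are penalized at every stage of a layer-by-layer construction. If gravity acts only on the newest layer, the penalty is known to vanish as the layer thickness $\delta$ tends to zero at fixed interface width $\varepsilon$. It is shown that the penalty can still change the limit problem when $\varepsilon$ and $\delta$ tend to zero together. The threshold is $\delta\sim\sqrt\varepsilon$. For $\delta^2\ll\varepsilon$, the construction phase disappears from the $\Gamma$-limit. For $\delta^2\gg\varepsilon$, the perimeter is increased by the cost of a cheapest network of descending curves joining the structure to the building plate. The same alternative holds for the full self-weight with a small penalty parameter. The new energy is identified, for every set of finite perimeter, with the relaxation of the perimeter among printable polygons. Examples yield branching supports and different minimal values in the two regimes. In three dimensions, no support cost arises.

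## 1 Introduction

In the phase field approach to structural optimization [8], a design is described by a density with diffuse interfaces of width $\varepsilon$, and a Ginzburg–Landau energy takes the place of the perimeter. Its sharp interface limit is obtained by $\Gamma$-convergence in [5] for a fixed ersatz material, and by formal asymptotics in [4] for an ersatz material of stiffness $\varepsilon^2$.

In additive manufacturing, a design must also be stable while it is being built. One approach penalizes overhangs by an anisotropic interfacial energy, see [13]. Another, due to Allaire et al. [1, 2], penalizes the compliance of all intermediate structures under gravity. A phase field version in which only the newest layer is loaded is given in [11].

Blank and Urmann [6] treat these choices in a common framework. For fixed $\varepsilon$, they prove that the top-layer penalty tends to zero with the layer thickness $\delta$. With many layers, their computed design resembles the one obtained by ignoring the construction. We ask whether a penalty that vanishes in this way must also lose its effect on the optimization problem when $\varepsilon$ is small as well.

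In the plane, the answer depends on $\delta^2/\varepsilon$. The cost functional $\Gamma$-converges to
$$
F_0(D)+\tfrac{\pi}{4}\beta_2P(D)\quad\text{if }\delta^2\ll\varepsilon,
\qquad
F_0(D)+\tfrac{\pi}{4}\beta_2\big(P(D)+T(D)\big)\quad\text{if }\delta^2\gg\varepsilon .
$$
Here $F_0$ is the compliance of the finished design $D$, $P$ is its perimeter, and $\beta_2$ is the weight of the Ginzburg–Landau energy. The term $T(D)$ is the least weighted length of a descending network that connects $D$ to the building plate. Short tree-like supports are used in printing practice, where they are computed by geometric algorithms, see e.g. [15]. Here they emerge from the elasticity equations, without a separate support phase.

The closest earlier results concern connectedness. Dayrens, Masnou, Novaga and Pozzetta [9] show that relaxing the perimeter among connected planar sets adds twice a Steiner length. Their formula assumes that the topological and essential boundaries agree up to a set of length zero. Dondl, Novaga, Wirth and Wojtowytsch [10] approximate this relaxation by phase fields, using a geodesic distance penalty in the spirit of [7]. We borrow from these works the use of such distances and the closing of short gaps by thin tubes.

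Our constraint differs in being directed: every horizontal truncation has to be connected to the plate. Our representation formula needs no assumption on the boundary. Moreover, the model contains no distance penalty. The distance enters as a test displacement, and this produces the threshold.

Section 2 introduces the problem and its two limits, and Section 3 states the main result. The geometric part of the proof is given in Section 4 and the mechanical part in Section 5. Section 6 contains examples and the three-dimensional case. A covering lemma is proved in the appendix.

## 2 The optimization problem

We use the model of [6] with one material and void, and without body forces on the finished structure. Let
$$\Omega=(0,L)\times(0,H),\qquad \Omega_h=(0,L)\times(0,h),$$
and let $\Gamma_B=[0,L]\times\{0\}$ be the building plate. For $0<m<|\Omega|$, the material fraction lies in
$$\Phi_{ad}=\Big\{\varphi\in H^1(\Omega)\;\Big|\;0\le\varphi\le1,\ \int_\Omega\varphi\,dx=m\Big\}.$$
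For the phase field $(\varphi,1-\varphi)$, the Ginzburg–Landau energy and the elasticity tensor of [6] are
$$
E_\varepsilon(\varphi)=\int_\Omega\varepsilon|\nabla\varphi|^2+\frac{\varphi(1-\varphi)}{\varepsilon}\,dx,
\qquad
\mathcal C(\varphi)=\varphi^2\mathcal C^1+(1-\varphi^2)\varepsilon^2\tilde{\mathcal C},
$$
with fixed positive definite elasticity tensors $\mathcal C^1$ and $\tilde{\mathcal C}$.

Let $\Gamma_D,\Gamma_N\subset\partial\Omega$ be disjoint finite unions of closed segments, and let $g\in L^2(\Gamma_N)^2$ be nonzero almost everywhere. The spaces $H^1_D$ and $H^1_B$ consist of the $H^1$ vector fields vanishing on $\Gamma_D$ and $\Gamma_B$, respectively. With the linearized strain $\mathcal E(v)$, the mean compliance is
$$
F_\varepsilon(\varphi)=\sup_{v\in H^1_D(\Omega)}\Big\{2\int_{\Gamma_N}g\cdot v\,d\mathcal H^1-\int_\Omega\mathcal C(\varphi)\mathcal E(v):\mathcal E(v)\,dx\Big\}.
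$$

The structure is built in $M$ layers of thickness $\delta=H/M$. At stage $k$, gravity acts on a region $\Lambda_k\subset\Omega_{k\delta}$. The self-weights and the penalty are
$$
F_k^c(\varphi)=\sup_{v\in H^1_B(\Omega_{k\delta})}\Big\{-2\int_{\Lambda_k}\varphi v_2\,dx-\int_{\Omega_{k\delta}}\mathcal C^c\mathcal E(v):\mathcal E(v)\,dx\Big\},
\qquad
W(\varphi)=\delta\sum_{k=1}^M\omega(k\delta)F_k^c(\varphi).
$$
The tensor $\mathcal C^c$ may depend on $k$, $\varphi$ and $x$. We assume that, with fixed constants $c,C>0$ and for all symmetric matrices $B$,
$$
c(\varphi^2+\varepsilon^2)|B|^2\le\mathcal C^cB:B\le C(\varphi^2+\varepsilon^2)|B|^2,
\qquad c\le\omega(h)\le C/h. \tag{1}
$$
This covers the weights and the hardening law used in [6]. The optimization problem is
$$
\min_{\varphi\in\Phi_{ad}}J(\varphi),\qquad J=F_\varepsilon+\beta_1W+\beta_2E_\varepsilon .
$$

We consider two loadings and assign to each an effective strength $\gamma$:

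- *Top-layer loading* ($W_3$ in [6]): $\Lambda_k=\Omega_{k\delta}\setminus\Omega_{(k-1)\delta}$ and $\gamma=\beta_1\delta^2$.
- *Full loading* ($W_1$ and $W_2$ in [6]): $\Lambda_k=\Omega_{k\delta}$ and $\gamma=\beta_1$.

Throughout, $\beta_2>0$ is fixed, and limits are taken along sequences with
$$
\varepsilon\to0,\qquad\delta\to0,\qquad\gamma\to0,\qquad 0<\beta_1\le C. \tag{2}
$$
In particular, $\beta_1$ may be constant for top-layer loading.

Next we define the limit problems. For a measurable set $D\subset\Omega$, let $P(D)$ be its perimeter relative to $\Omega$, and let $\operatorname{spt}D\subset\overline\Omega$ be the essential support of $\chi_D$. We write $D_n\to D$ if $|D_n\triangle D|\to0$. The compliance with true void is
$$
F_0(D)=\sup_{v\in H^1_D(\Omega)}\Big\{2\int_{\Gamma_N}g\cdot v\,d\mathcal H^1-\int_D\mathcal C^1\mathcal E(v):\mathcal E(v)\,dx\Big\}\in[0,\infty].
$$

A *descending curve* is a rectifiable curve in $\overline\Omega$ which ends on $\Gamma_B$ and along which $x_2$ does not increase. A *support network* for $D$ is a countable union $S$ of descending curves with $\operatorname{spt}D\subset\overline S$. Set
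$$
\theta_D(x)=\begin{cases}
2&\text{if }x\in\Omega\text{ and }D\text{ has density }0\text{ at }x,\\
1&\text{if }x\in\partial\Omega\text{ and }D\text{ has density }0\text{ at }x,\\
0&\text{otherwise.}
\end{cases}
$$
The *support cost* is
$$
T(D)=\inf\Big\{\int_S\theta_D\,d\mathcal H^1\;\Big|\;S\text{ is a support network for }D\Big\}. \tag{3}
$$
A curve thus pays for two interfaces in the void, for one along a wall, and for none inside the structure. Shared parts are paid for once. Finally,
$$
J_0(\chi_D)=F_0(D)+\tfrac\pi4\beta_2P(D),\qquad
J_\infty(\chi_D)=F_0(D)+\tfrac\pi4\beta_2\big(P(D)+T(D)\big)
$$
for sets of finite perimeter with $|D|=m$. The functionals $J$, $J_0$ and $J_\infty$ are extended to $L^1(\Omega)$ by $+\infty$.

## 3 Analytical results for the optimization problem

**Theorem 1.** *Assume (1) and (2). For either loading, the following holds in $L^1(\Omega)$.*

*(i) If $\gamma/\varepsilon\to\infty$, then $J$ $\Gamma$-converges to $J_\infty$.*

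*(ii) If $\gamma/\varepsilon\to0$, then $J$ $\Gamma$-converges to $J_0$.*

The proof is given in Section 5. It has the following consequence for optimal designs.

**Corollary 1.** *Let $\varphi_n$ minimize $J$, possibly up to an error tending to zero. Then the minimal values converge to $\min J_\infty$ in case (i) and to $\min J_0$ in case (ii). A subsequence of $\varphi_n$ converges in $L^1$ to a minimizer $\chi_D$ of the limit, and along it $\beta_1W(\varphi_n)\to0$. In case (i), nevertheless,*
$$E_\varepsilon(\varphi_n)\to\tfrac\pi4\big(P(D)+T(D)\big).$$

*Proof.* Both limit functionals are finite on the complement of a convex hole of area $|\Omega|-m$ compactly contained in $\Omega$. Sequences with bounded $E_\varepsilon$ are precompact in $L^1$, and their limits are characteristic functions of sets of finite perimeter [14]. Hence minima and minimizers converge. The lower bounds in Section 5.1 hold separately for $F_\varepsilon$ and $E_\varepsilon$, and they already add up to the limit value. This gives the remaining assertions. ∎

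*Remark 1 (Origin of the threshold).* A strut of width $\varepsilon$ and density $\alpha\ll1$ has Ginzburg–Landau energy of order $\alpha$ and axial stiffness of order $\alpha^2\varepsilon$. Letting it carry a floating part contributes about $\gamma/(\alpha^2\varepsilon)$ to $\beta_1W$. Both costs can tend to zero exactly when $\gamma\ll\varepsilon$.

*Remark 2 (Relation to the computations in [6]).* The comparison of the loadings in [6] uses $\varepsilon=0.04$ and $M=10,\dots,100$. With the default value $\beta_1=48$, the ratio $\gamma/\varepsilon$ for $W_3$ decreases from $12$ to $0.12$. The observed loss of the manufacturing effect is consistent with Theorem 1, although these parameters are not asymptotic.

*Remark 3 (Cases not covered).* We do not identify the limit when $\gamma/\varepsilon$ tends to a positive finite number, nor for several materials. For full loading with fixed $\beta_1$, the proof gives $J_\infty$ only as a lower bound.

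## 4 The perimeter of printable structures

A *polygon* is the interior, relative to $\overline\Omega$, of a finite union of closed triangles in $\overline\Omega$. When polygonal pieces are joined, we take the relative interior of the closure of their union. The *edges* of a polygon $G$ are the maximal segments in $\overline{\partial G\cap\Omega}$. Their total length is $P(G)$.

We say that $G$ is in *general position* if:

- its edges form disjoint simple loops in $\Omega$ and simple arcs meeting $\partial\Omega$ only at their endpoints;
- no edge is horizontal;
- the vertices with heights in $(0,H)$ have distinct heights.

Every polygon is contained in one in general position with almost the same area and perimeter. It suffices to thicken it slightly and perturb the vertices.

A point $x\in G$ is *grounded* if a path in $G\cap\{y_2\le x_2\}$ joins it to $\Gamma_B$. Let $\widehat G$ be the interior in $\mathbb R^2$ of $\overline G\cup\{x_2\le0\}$. The *sectors* at $p\in\overline G$ are the components of $\widehat G\cap B_r(p)$ for small $r$. We call $G$ *printable* if, for every $p\in\overline G$, every sector at $p$ contains points lower than $p$. This excludes hanging tips and horizontal ceilings.

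A printable polygon $A$ stays printable when we add $K\cap\overline\Omega$, where $K\subset[0,L]\times(-\infty,H]$ is a convex polygonal region whose lowest point is unique and lies in $\widehat A$.

**Lemma 2.** *Let $A$ be printable.*

*(a) There are $r>0$ and finitely many pairs $(\xi,\xi')$ of linearly independent vectors with $\xi_2=\xi'_2=-r$ such that every $x\in A\cap\Omega$ satisfies $[x,x+\xi]\cup[x,x+\xi']\subset\widehat A$ for one of the pairs. In particular, every such $x$ is grounded.*

*(b) Every point of $\overline A$ is the starting point of a descending curve in $\overline A$ of length at most $H+P(A)$.*

*Proof.* (a) A sector at $p$ is locally a convex cone or a union of two open half-planes. Neither half-plane is $\{x_2>p_2\}$, since this would give a horizontal edge with void below it. So near $p$, the set $\widehat A$ is a finite union of open convex cones, each containing an open set of downward directions. A convex cone is mapped into itself by translations in its own directions. The claim follows by compactness of $\overline A$.

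(b) At each point of $\overline A$ above the plate, one can move downward either vertically within $\overline A$ or along an edge. Do so as far as possible and repeat. Each edge is used at most once, and the vertical pieces have total length at most $H$. ∎

The next lemma removes the floating parts of a polygon at almost no cost in perimeter. They cannot simply be deleted, since a floating part may carry other parts at a later stage.

**Lemma 3.** *For every polygon $G$ and $\tau>0$, there is a printable polygon $A$ which contains almost every grounded point of $G$ and satisfies $|A\setminus G|\le\tau$ and $P(A)\le P(G)+\tau$.*

*Proof.* Enlarging $G$ preserves grounded points, so we may assume general position. Cut $G$ at the heights $0=h_0<\dots<h_n=H$ of its vertices and of the corners of $\Omega$. This gives trapezoids, some of which may be triangles.

Put $G_i=G\cap\{x_2<h_i\}$. A trapezoid between $h_{i-1}$ and $h_i$ is *supported* if its component in $G_i$ meets $\Gamma_B$. Almost every grounded point lies in a supported trapezoid.

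A component of $G_i$ that misses $\Gamma_B$ is an *island of level $i$*. Islands are nested or disjoint, and the maximal ones consist exactly of the unsupported trapezoids. We assign to each maximal island its largest possible level.

Let $I$ be a maximal island of level $i<n$. It becomes connected to the plate on crossing the height $h_i$. Hence, at the unique vertex $p$ of that height, a trapezoid of $I$ merges with a supported one.

Let $Y_I$ be the union of the nondegenerate top sides at height $h_i$ of the trapezoids of $I$. Let $Z_I\ni p$ be the convex hull of $Y_I$. Since $I$ is connected, every vertical line through the relative interior of $Z_I$ meets $I$. With finitely many exceptions, such a line crosses the edges bounding $I$ at least once, and at least twice if it misses $Y_I$. The parts of edges bounding $I$ therefore have total length at least
$$2\mathcal H^1(Z_I)-\mathcal H^1(Y_I). \tag{4}$$

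Choose $z$ close to $p$ in the interior of the supported trapezoid that merges with $I$. Let $\Delta_I$ be the triangle with top side $Z_I$ and lowest vertex $z$. Define $A$ by joining all supported trapezoids and all triangles $\Delta_I$.

The trapezoids directly above $Y_I$ are supported, so $Y_I$ does not contribute to $P(A)$. The new boundary due to $I$ lies in $Z_I\setminus Y_I$ and in the two lower sides of $\Delta_I$. Its length exceeds (4) by at most $2|z-p|$. Both estimates follow if the points $z$ are close enough to the points $p$.

It remains to check printability. A sector at $q\in\overline A$ contains, near $q$, the interior of one of the convex pieces of $A$. There is nothing to show unless $q$ is a lowest point of this piece. If the piece is some $\Delta_I$, then $q=z\in\widehat A$. If it is a supported trapezoid, its bottom side has positive length and is covered by the plate or by top sides of other pieces. The sector then continues below this side. ∎

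A bound on the self-weights only gives connections to the plate up to small gaps. For $x\in\overline{\Omega_h}$, we measure these gaps by
$$
d_G(x,h)=\inf\big\{\mathcal H^1(c\setminus G)\;\big|\;c\subset\overline{\Omega_h}\text{ is a polygonal path from }x\text{ to }\Gamma_B\big\},
$$
where $\Omega_h=\Omega$ for $h>H$. This function is bounded by $H$ and nonincreasing in $h$. As a function of $x$, it is $1$-Lipschitz, vanishes on $\Gamma_B$, and is locally constant in $G$.

**Lemma 4.** *Let $G_n\to D$ be polygons with bounded perimeters. Suppose that, for some $\eta_n\to0$ with $\eta_n\ge0$,*
$$e_n:=\int_{G_n}d_{G_n}(x,x_2+\eta_n)\,dx\to0 .$$
*Then there are printable polygons $A_n\to D$ with $P(A_n)\le P(G_n)+o(1)$.*

*Proof.* We drop the index $n$. For small $r$ with $1/r\in\mathbb N$, divide $\Omega$ into open cells of size $rL\times rH$. The cells $Q$ with $P(G;Q)>r^{3/2}$ have total area at most $Cr^{1/2}$.

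In any other cell, call a horizontal or vertical segment across $Q$ *free* if it misses $\partial G$. In each direction, the positions of the other segments have measure at most $r^{3/2}$. The union of the free segments is connected, so it lies inside $G$ or outside $G$. If it lies outside, then $|G\cap Q|\le Cr^{5/2}$.

Suppose it lies inside. The free horizontal segments within distance $2r^{3/2}$ of the bottom of $Q$ cover an area of at least $cr^{5/2}$. They therefore contain a point $x^Q$ with
$$d_G(x^Q,x^Q_2+\eta)\le Cr^{-5/2}\int_{G\cap Q}d_G(x,x_2+\eta)\,dx .$$
Take an almost optimal path for each $x^Q$, and add to $G$ thin polygonal neighborhoods of the parts of these paths outside $G$. The resulting polygon $G'$ can be made to satisfy
$$P(G')\le P(G)+Cr^{-5/2}e+r,\qquad |G'\setminus G|\le r .$$

A point on a free vertical segment of $Q$ at height at least $x^Q_2+\eta$ is grounded in $G'$. Indeed, one can go down, then horizontally to $x^Q$, and then along the chosen path. Thus all of $G$ is grounded in $G'$, except for a set of area at most $C(r^{1/2}+\eta/r)$. Let $r=r_n\to0$ slowly enough, and apply Lemma 3 to $G'$ with $\tau=r$. ∎

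We use the following form of the slicing theorem [3, Theorem 3.108].

**(S)** *Let $V\subset\mathbb R^2$ be a bounded set of finite perimeter, and fix a direction. For almost every line $l$ with this direction, $V\cap l$ agrees up to a null set with a finite union of intervals, and at every point of $l$ its one-dimensional density equals the two-dimensional density of $V$.*

**Theorem 5.** *For every set $D\subset\Omega$ of finite perimeter,*
$$P(D)+T(D)=\inf\Big\{\liminf_{n\to\infty}P(A_n)\;\Big|\;A_n\text{ printable},\ A_n\to D\Big\}.$$
*If $T(D)<\infty$, the infimum in (3) is attained.*

*Proof.* We may assume $|D|>0$.

*Lower bound.* Let $A_n\to D$ be printable with $P(A_n)$ convergent. We pass to subsequences freely. The measures $\mu_n=\mathcal H^1\llcorner(\partial A_n\cap\Omega)$ converge weakly-$*$ on $\overline\Omega$ to a measure $\mu\ge\mathcal H^1\llcorner(\partial^*D\cap\Omega)$.

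Choose a dense sequence $(x^j)$ in $\operatorname{spt}D$ and points $x_n^j\in A_n$ with $x_n^j\to x^j$. By Lemma 2(b) and the Arzelà–Ascoli theorem, suitable descending curves in $\overline{A_n}$ starting at $x^j_n$ converge uniformly to descending curves starting at $x^j$. The union $S$ of the limit curves is a support network.

We claim that each limit curve $c=\lim c_n$ satisfies
$$\mu\ge\theta_D\,\mathcal H^1\llcorner c. \tag{5}$$
Fix a unit vector $\xi$ not parallel to the axes. Along a further subsequence, almost every line $l$ with direction $\xi$ has the following properties:

- It satisfies (S) for $D$, and $\chi_{A_n}\to\chi_D$ in $L^1(l)$.
- It avoids the corners of $\Omega$ and the vertices of all $A_n$.
- The curve $c$ meets $l$ finitely often and crosses it each time. This follows from the area formula for the projection of $c$ along $\xi$.

Let $x\in c\cap l$ with $\theta_D(x)>0$. For large $n$, the curve $c_n$ meets $l$ close to $x$, so $A_n\cap l$ contains an interval there. On the other hand, $\chi_D=0$ almost everywhere on $l$ near $x$. Hence, for large $n$, any fixed neighborhood of $x$ contains at least $\theta_D(x)$ points of $l\cap\partial A_n\cap\Omega$.

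Let $\nu$ be the unit normal of $c$. Integration over the lines and Fatou's lemma give, for every open set $O$,
$$\mu(\overline O)\ge\liminf_n\mu_n(O)\ge\int_{c\cap O}\theta_D\,|\nu\cdot\xi|\,d\mathcal H^1 .$$
By regularity of the measures, $\mu\ge\theta_D|\nu\cdot\xi|\,\mathcal H^1\llcorner c$. Partitioning $c$ into Borel sets on which $\nu$ is almost constant proves (5).

Now split $S$ into disjoint Borel subsets of its curves. Since $\theta_D=0$ on $\partial^*D$, we obtain
$$\lim_nP(A_n)=\mu(\overline\Omega)\ge P(D)+\int_S\theta_D\,d\mathcal H^1. \tag{6}$$

*Upper bound.* Let $S$ be a support network of finite cost, and let $S_n$ be the union of its first $n$ curves. Lemma 8(a) in the appendix gives polygons $G_n\supset S_n$ with $G_n\to D$ and
$$P(G_n)\le P(D)+\int_S\theta_D\,d\mathcal H^1+\tfrac1n .$$
By Dini's theorem, $\eta_n:=\max_{\operatorname{spt}D}\operatorname{dist}(\cdot,S_n)\to0$. From $x\in\operatorname{spt}D$, go straight to a nearest point of $S_n$ and then follow a fine inscribed polygonal path to the plate. This shows $d_{G_n}(x,x_2+\eta_n)\le\eta_n$. Hence $e_n\le\eta_n|\Omega|+H|G_n\setminus D|\to0$, and Lemma 4 gives the upper bound.

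Finally, a diagonal argument gives an optimal sequence $A_n$. Applying (6) to it yields an optimal network. ∎

The approximation can be chosen to preserve the compliance.

**Lemma 6.** *Let $P(D)+F_0(D)<\infty$. There are polygons $A_n\to D$ with $F_0(A_n\cap D)=F_0(D)$ and $P(A_n)\to P(D)$. If $T(D)<\infty$, there are also printable polygons $A_n\to D$ with $F_0(A_n\cap D)=F_0(D)$ and $P(A_n)\to P(D)+T(D)$.*

*Proof.* Apply Lemma 8(a) with $\Gamma=\Gamma_N$ to obtain $G$ and $\zeta$. By Lemma 8(b), $P(G)\le P(D)+\tau$. The set $Z=\operatorname{spt}\zeta\cap\operatorname{spt}D$ is a compact subset of $G$.

For $v\in H^1_D(\Omega)$, we have $\zeta v=v$ on $\Gamma_N$ and $\mathcal E(\zeta v)=\zeta\mathcal E(v)$ almost everywhere in $D$. Therefore $F_0(Z\cap D)\le F_0(D)$. As $F_0$ is nonincreasing under inclusion, $F_0(A\cap D)=F_0(D)$ whenever $A$ contains almost all of $Z$. Taking $A=G$ and $\tau\to0$ proves the first claim.

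For the second, cover $Z$ by finitely many compact convex sets $K_i\subset G$, and discard those with $|Z\cap K_i|=0$. Let $z^i$ be a lowest point of $Z\cap K_i$, so that $z^i_2<H$.

By Theorem 5, there are printable $B_n\to D$ with $P(B_n)\to P(D)+T(D)$. Choose $y_n^i\in B_n\cap\Omega$ with $y_n^i\to z^i$. Set
$$\psi_n(x)=x-\lambda_n(H-x_2)e_2,$$
where $\lambda_n\downarrow0$ so slowly that $\psi_n(y_n^i)$ is lower than $z^i$ for all $i$ and large $n$. The polygons $B_n'=\psi_n(B_n)\cap\overline\Omega$ are printable, converge to $D$, and satisfy $P(B_n')\le(1+\lambda_n)P(B_n)$.

For large $n$, every point of $Z\cap K_i$ is grounded in $G\cup B_n'$. Indeed, go straight to $z^i$, then straight to $\psi_n(y_n^i)$, and then down within $B_n'$, stopping on reaching the plate. The points of $B_n'\cap\Omega$ are grounded as well.

By submodularity and lower semicontinuity of the perimeter,
$$\limsup_nP(G\cup B_n')\le P(D)+T(D)+P(G)-P(G\cap D).$$
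As $\tau\to0$, we have $G\cap D\to D$, so $\limsup\,(P(G)-P(G\cap D))\le0$. Apply Lemma 3 to $G\cup B'_n$ and take a diagonal sequence. The matching lower bound for the perimeters is Theorem 5. ∎

## 5 Proof of the sharp interface limit

### 5.1 The lower bound

Let $\varphi_n\to\chi_D$ in $L^1$ with $J(\varphi_n)$ bounded. For fixed $v$, the expression defining $F_\varepsilon(\varphi_n)$ converges to the one defining $F_0(D)$. Hence $\liminf F_\varepsilon(\varphi_n)\ge F_0(D)$.

Young's inequality and the coarea formula give
$$
E_\varepsilon(\varphi_n)\ge\int_0^12\sqrt{s(1-s)}\,P(\{\varphi_n>s\})\,ds,
\qquad\text{where}\quad\int_0^12\sqrt{s(1-s)}\,ds=\frac\pi4. \tag{7}
$$
Since $\{\varphi_n>s\}\to D$ for $0<s<1$, this proves the lower bound in case (ii).

In case (i), it remains to improve the bound on $E_\varepsilon$. For this we only use that $E_\varepsilon+\beta_1W$ is bounded. By (1), we may therefore take $\mathcal C^c=(\varphi^2+\varepsilon^2)\mathrm{Id}$. For fixed parameters, $E_\varepsilon$ and $W$ are then continuous on $H^1(\Omega;[0,1])$. So we may also assume that $\varphi_n$ is continuous and piecewise affine.

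Fix $s\in(0,1)$ which is not a nodal value of any $\varphi_n$. Then $G=\{\varphi_n>s\}$ is a polygon. Test the $k$-th self-weight with
$$v=-t\,d_G(\cdot,k\delta)\,e_2,\qquad t>0 .$$
The strain of $v$ vanishes in $G$ and is bounded by $t$ elsewhere. Moreover,
$$\int_{\Omega\setminus G}(\varphi_n^2+\varepsilon^2)\,dx\le\frac{\varepsilon E_\varepsilon(\varphi_n)}{1-s}+\varepsilon^2|\Omega|\le C_s\varepsilon .$$
Optimizing in $t$ yields
$$F_k^c(\varphi_n)\ge\frac{c_s}{\varepsilon}\Big(\int_{G\cap\Lambda_k}d_G(x,k\delta)\,dx\Big)^2 .$$
By $\omega\ge c$ and the Cauchy–Schwarz inequality,
$$\delta\sum_{k=1}^M\int_{G\cap\Lambda_k}d_G(x,k\delta)\,dx\le C_s\sqrt{\varepsilon/\beta_1}. \tag{8}$$

For top-layer loading, $k\delta\le x_2+\delta$ on $\Lambda_k$. Hence (8) implies
$$\int_Gd_G(x,x_2+\delta)\,dx\le C_s\sqrt{\varepsilon/\gamma}\to0 .$$
For full loading, put $\eta=2\delta+(\varepsilon/\gamma)^{1/4}$. If $x_2\le H-\eta$, at least $\eta/(2\delta)$ indices satisfy $x_2<k\delta\le x_2+\eta$. Hence (8) implies
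$$\int_Gd_G(x,x_2+\eta)\,dx\le C_s\eta^{-1}\sqrt{\varepsilon/\gamma}+C\eta\to0 .$$

For both loadings, Lemma 4 and Theorem 5 now give $\liminf P(\{\varphi_n>s\})\ge P(D)+T(D)$. This holds for all but countably many $s$. Fatou's lemma in (7) completes the lower bound.

### 5.2 Choice of the sharp design

Let the limit functional be finite at $\chi_D$. Put $P_*=P(D)+T(D)$ in case (i) and $P_*=P(D)$ in case (ii). Let $A_n$ be the corresponding polygons from Lemma 6. We modify them so that the mass can be adjusted by a small hole.

Fix a density point $x^0$ of $D$, and consider the diamonds
$$R_t=\{|x_1-x_1^0|+|x_2-x_2^0|\le t\},\qquad |R_t|=2t^2 .$$
Take $\rho$ so small that $R_{4\rho}\subset\Omega$ and $|R_{4\rho}\setminus D|\le\rho^2/4$. The part of $R_{4\rho}$ lower than all of $R_{3\rho}$ has area $\rho^2$. For large $n$, it therefore contains a point $z\in A_n$. Add the convex hull of $z$ and $R_{3\rho}$ to $A_n$. The resulting polygon $A$ has area at most $m+\rho^2/2$.

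If $|A|<m$, we add more material. Fix, independently of $n$, a rectangular grid with cells of diameter at most $\rho$. Choose a lowest cell $Q$ whose void fraction is at least $1-m/|\Omega|$. The cell below it, which may lie under the plate, has an interior point $z'\in\widehat A$. Add the convex hull of $z'$ and $Q$, shrunk about $z'$ so that the area becomes $m$. This is possible for large $n$, since the deficit is at most $|A_n\triangle D|$.

Both additions preserve printability. In case (ii), we further enlarge $A$ slightly to general position. The sector condition then fails only at finitely many strict local minima. At each of them, add the intersection of $\overline\Omega$ with a small diamond which contains the minimum in its interior and whose lowest vertex lies in $\Omega$ or under the plate. Afterwards, the sector condition fails only at finitely many *tips* $p\in\Omega$, near which
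$$A=\{|x_1-p_1|<x_2-p_2\}. \tag{9}$$

In both cases, we obtain a polygon $A\supset A_n\cup R_{2\rho}$ with
$$m\le|A|\le m+\rho^2,\qquad|A\triangle D|\le C\rho^2,\qquad P(A)\le P_*+C\rho, \tag{10}$$
where $C$ is independent of $\rho$. Set $A^t=A\setminus R_t$ for $0\le t\le\rho$.

We next show that the hole has little effect on the compliance. By the Riesz representation theorem, $F_0(D)$ is the minimum of $\int(\mathcal C^1)^{-1}\sigma:\sigma$ over the symmetric $L^2$ fields which vanish outside $D$ and satisfy
$$\int_\Omega\sigma:\mathcal E(v)\,dx=\int_{\Gamma_N}g\cdot v\,d\mathcal H^1\qquad\text{for all }v\in H^1_D(\Omega).$$
The minimizer $\sigma$ is unique. Since $F_0(A_n\cap D)=F_0(D)$, it vanishes outside $A_n$.

Given $v$, subtract a rigid motion on $R_{2t}\setminus R_t$, extend into $R_t$, and add the rigid motion back. By Korn's inequality and scaling, this gives a field $\tilde v$ equal to $v$ outside $R_t$ with
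$$\|\mathcal E(\tilde v)\|_{L^2(R_t)}\le C\|\mathcal E(v)\|_{L^2(R_{2t}\setminus R_t)} .$$
Testing the equation for $\sigma$ with $\tilde v$ shows that
$$F_0(A^t)^{1/2}\le F_0(D)^{1/2}+C\|\sigma\|_{L^2(R_\rho)}, \tag{11}$$
again with $C$ independent of $t$ and $\rho$.

In the next two subsections, constants may depend on $A$ and $\rho$, but not on $t$, $k$ or the parameters in (2).

### 5.3 Recovery sequence for $\gamma\gg\varepsilon$

Let $q(s)=\cos^2(s/2)$ for $0\le s\le\pi$ and $q(s)=0$ for $s\ge\pi$. Define
$$\varphi=q\big(\operatorname{dist}(\cdot,A^t)/\varepsilon\big). \tag{12}$$
The mass of $\varphi$ is continuous in $t$. By (10), it is at least $m$ for $t=0$ and at most $m-\rho^2+C\varepsilon$ for $t=\rho$. For small $\varepsilon$, we can thus choose $t$ with $\varphi\in\Phi_{ad}$.

The level set $\{\operatorname{dist}(\cdot,A^t)=s\}\cap\Omega$ has length at most $P(A^t)+Cs$ for $s>0$. Also $(q')^2=q(1-q)$, and $\varphi=1$ on $A^t$. Consequently,
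$$E_\varepsilon(\varphi)\le\tfrac\pi4\big(P(A)+6\rho\big)+o(1),\qquad F_\varepsilon(\varphi)\le F_0(A^t). \tag{13}$$

It remains to show that $\beta_1W(\varphi)\to0$. Put
$$\|v\|_k^2=\int_{\Omega_{k\delta}}(\varphi^2+\varepsilon^2)|\mathcal E(v)|^2\,dx .$$
By (1), $F_k^c(\varphi)\le C\sup_v\big(\int_{\Lambda_k}\varphi v_2\big)^2/\|v\|_k^2$. By density, we may take $v$ smooth and vanishing near the plate, and extend it by zero below the plate.

*The diffuse region.* The set $U=\{\varphi>0\}\setminus A^t$ lies in a bounded number of straight strips of width $C\varepsilon$. Their directions belong to a fixed finite set, and the horizontal ones have fixed positive heights. Thus
$$|U\cap\Omega_h|\le C\varepsilon h\qquad\text{for }0<h\le H. \tag{14}$$

The Korn and Poincaré inequalities in the appendix of [6] give
$$\|v\|_{H^1(\Omega_h)}\le C\|\mathcal E(v)\|_{L^2(\Omega_h)}\qquad\text{for }v\in H^1_B(\Omega_h),$$
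with $C$ independent of $h\in(0,H]$. Reflect $v$ at $x_2=h$, extend it by zero above $2h$, and extend it across the side walls. This gives a field in $H^1(\mathbb R^2)$ with comparable norm. The trace inequality on lines then yields $\|v\|_{L^2(U\cap\Omega_h)}\le C\varepsilon^{1/2}\|\mathcal E(v)\|_{L^2(\Omega_h)}$. Hence
$$\int_{U\cap\Lambda_k}|v|\,dx\le C\big(|U\cap\Lambda_k|/\varepsilon\big)^{1/2}\|v\|_k. \tag{15}$$

*The solid region.* Lemma 2(a) holds for $A^t$ with pairs independent of $t$, because the complement of $R_t$ is a union of four half-planes bounded by lines of slope $\pm1$. For each admissible segment,
$$v(x)\cdot\xi=v(x+\xi)\cdot\xi-\int_0^1\mathcal E(v)(x+s\xi)\,\xi\cdot\xi\,ds. \tag{16}$$
The two vectors of a pair control $|v(x)|$. Let $b(y)$ be the integral of $|v|$ over $A^t\cap\{x_2=y\}$, with $b(y)=0$ for $y\le0$. Integrating (16) over this section and summing over the pairs gives
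$$b(y)\le Cb(y-r)+C\|\mathcal E(v)\|_{L^1(A^t\cap\Omega_y)}. \tag{17}$$
After at most $\lceil H/r\rceil$ iterations, we obtain $b(y)\le C\|v\|_k$ for $y<k\delta$.

*Summation.* Let $\delta_k$ be the thickness of $\Lambda_k$. Since $\delta\omega(k\delta)\le C/k$, the two estimates give
$$W(\varphi)\le C\sum_{k=1}^M\frac1k\Big(\delta_k^2+\frac{|U\cap\Lambda_k|}{\varepsilon}\Big). \tag{18}$$
For full loading, this is bounded by (14), and $\beta_1\to0$. For top-layer loading, split the sum at $k=\delta^{-1/2}$. Then (14) gives $W(\varphi)\le C\sqrt\delta$, and $\beta_1$ is bounded. For both loadings, $\beta_1W(\varphi)\to0$.

Combine this with (10), (11) and (13), let $\rho\to0$, and take a diagonal sequence. This proves Theorem 1(i).

### 5.4 Recovery sequence for $\gamma\ll\varepsilon$

Now the tips have to be carried. For a tip $p$, let
$$V^p_y=\{|x_1-p_1|<x_2-p_2<y\}.$$
Choose $a>0$ such that, for every tip, (9) holds in $B_{4a}(p)\subset\Omega\setminus R_{2\rho}$. Join the plate to each tip by three straight *struts* that avoid the side walls:

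- a vertical strut ending at $p+(0,a)$;
- a vertical strut ending at $p+(a/2,a)$;
- a non-vertical strut ending at $p+(0,a)$.

Let $B$ be the union of all struts, thickened by $(-\varepsilon,\varepsilon)e_1$. Set
$$\alpha=(\gamma/\varepsilon)^{1/3}\to0,\qquad\kappa=\alpha^{-1}\varepsilon^{-1/2},$$
and replace (12) by its maximum with $\alpha\,q(\operatorname{dist}(\cdot,B)/\varepsilon)$. This adds at most $C\alpha$ to $E_\varepsilon$ and at most $C\varepsilon$ to the mass. We choose $t$ as before, and (13)–(15) remain valid.

Let $z$ be a point of a strut with unit direction $\xi$, and suppose $z_2\le k\delta$. Apply (16) along the parallels to the strut down to the plate. Since $\varphi\ge\alpha$ on $B$,
$$\Big|\frac1{2\lambda}\int_{-\lambda}^{\lambda}v(z+se_1)\cdot\xi\,ds\Big|\le C\alpha^{-1}\lambda^{-1/2}\|v\|_k\qquad\text{for }0<\lambda\le\varepsilon. \tag{19}$$

Suppose that $0<y\le a$ and $p_2+y\le k\delta$. Let $I_y$ be the top side of $V_y^p$. By Korn's inequality, the trace theorem and scaling, there is a rigid motion $w_y$ with
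$$\|v-w_y\|_{L^2(I_y)}\le Cy^{1/2}\|v\|_k, \tag{20}$$
and for $y=a$ also $\|v-w_a\|_{H^1(V_a^p)}\le C\|v\|_k$. As $w_y$ is affine, (19) and (20) imply
$$|w_y(z)\cdot\xi|\le C\alpha^{-1}\lambda^{-1/2}\|v\|_k \tag{21}$$
whenever the averaging interval in (19) lies in $I_y$.

First take $z=p+(0,y)$, $\xi=e_2$ and $\lambda=\min\{\varepsilon,y\}$. Since $z$ is the midpoint of $I_y$,
$$\Big|\int_{I_y}v_2\,dx_1\Big|\le2y\,|w_y(z)\cdot e_2|+Cy\|v\|_k\le C\kappa\|v\|_k. \tag{22}$$
Next take $y=a$ and $\lambda=\varepsilon$. The three values in (21), one for each strut, determine a rigid motion. Hence
$$\|v\|_{H^1(V_a^p)}\le C\kappa\|v\|_k\qquad\text{if }p_2+a\le k\delta. \tag{23}$$

On $A'=A^t\setminus\bigcup_pV^p_a$, the proof of Lemma 2(a) still provides pairs of segments in $\widehat A\setminus R_t$. If they are short enough, a segment starting at $x\in A'$ can end in $V_a^p$ only when $x_2\ge p_2+a$. By (23) and the trace theorem, (17) therefore holds for the sections of $A'$ with the additional term $C\kappa\|v\|_k$.

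Let $y_0>0$ be a lower bound for the heights of the tips. Iterating and using (22), we find
$$\Big|\int_{A^t\cap\{x_2=y\}}v_2\,dx_1\Big|\le C\big(1+\kappa\chi_{\{y>y_0\}}\big)\|v\|_k\qquad\text{for }y<k\delta .$$
Compared with (18), the bound for $\beta_1W(\varphi)$ thus increases by at most
$$C\beta_1\kappa^2\sum_{k\delta>y_0}\frac{\delta_k^2}{k}\le C\gamma\kappa^2=C\alpha\to0 .$$
We conclude as in Section 5.3. This completes the proof of Theorem 1. ∎

## 6 Examples in two and three dimensions

### 6.1 Optimal supports

Let $D$ be a disc compactly contained in $\Omega$. Let its lowest point $p$ have height $h$ and distance $a$ from the nearer side wall. Then
$$T(D)=\min\{2h,\ h+\sqrt3\,a\}.$$
Indeed, every support network contains descending curves starting arbitrarily close to $p$. Up to a vanishing error, such a curve costs at least $2h$ if it avoids the walls. If it first reaches a wall after descending by $y$, it costs at least
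$$2\sqrt{a^2+y^2}+h-y\ge h+\sqrt3\,a .$$
The smaller bound is attained by a vertical segment, or by the path with $y=a/\sqrt3$. The rest of the disc is joined to $p$ by chords at no cost.

Now take two such discs with disjoint closures. Let their lowest points have the same height $h$, mutual distance $2b$ with $\sqrt3\,b<h$, and distance at least $2h$ from the side walls. Two disjoint descending curves from these points have total length at least $2h$. A connected set joining both points to the plate has length at least $h+\sqrt3\,b$, by the three-point Steiner problem. Hence
$$T(D)=2(h+\sqrt3\,b),$$
and an optimal support is a Y with angles of $120^\circ$.

### 6.2 Impact on the minimal value

Let $L=m=1$, $H>2$, $g=-e_2$, and
$$\Gamma_D=\{0\}\times[H-1,H],\qquad\Gamma_N=\{1\}\times[H-1,H].$$
The design $(0,1)\times(H-1,H)$ shows that $\min J_0$ is bounded independently of $H$.

On the other hand, let $J_\infty(\chi_D)<\infty$. By Lemma 8(b), $D$ has positive area above the height $H-1$. For large $n$, printable polygons $A_n\to D$ therefore meet every horizontal line below this height. The completely filled lines have total height at most $|A_n|\to1$, and every other such line meets an edge. Theorem 5 gives $P(D)+T(D)\ge H-2$, so
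$$\min J_\infty\ge\tfrac\pi4\beta_2(H-2).$$
The minimal values in the two regimes can thus differ by an arbitrarily large amount, although $\beta_1W\to0$ along minimizers in both.

### 6.3 The three-dimensional case

In space, thin columns have negligible surface area. As for the connected perimeter [10, Remark 2.4], this removes the additional cost.

**Theorem 7.** *Let $\Omega=\Omega_B\times(0,H)$ be a box in $\mathbb R^3$. Define $W$ and $E_\varepsilon$ as above with building direction $e_3$, and assume (1) and (2). Then $\beta_1W+\beta_2E_\varepsilon$, considered on $H^1(\Omega;[0,1])$ without a mass constraint, $\Gamma$-converges in $L^1$ to $\frac\pi4\beta_2P$. No condition on $\gamma/\varepsilon$ is needed.*

*Proof.* The lower bound follows from (7). For the upper bound, it suffices by density to treat a finite union $A$ of closed tetrahedra.

Replace one tetrahedron $K$ by $K'=\operatorname{conv}(K\cup\{z\})$, where $z$ lies at distance $s$ vertically below a lowest vertex. As $s\to0$, convexity gives $P(K')\to P(K)$, and $A\cap K'\to K$. Hence
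$$P(A\cup K')\le P(A)+P(K')-P(A\cap K')\le P(A)+o(1).$$
Also add the column
$$\{x\in\overline{\Omega_B}\times\mathbb R\mid |x_1-z_1|\le s,\ |x_2-z_2|\le s,\ x_3\le z_3+s\},$$
whose perimeter in $\Omega$ is $O(s)$. Treat the tetrahedra one after another in this way.

At every point of each resulting convex piece, the tangent cone contains three linearly independent downward directions. The only exception is the vertex $z$ of $K'$, near which $K'$ is contained in its column. So Lemma 2(a) holds with triples in place of pairs, the segments lying in the union of the pieces. The estimates of Section 5.3 then apply to (12), without a hole. They give $\beta_1W\to0$ and the required bound for $E_\varepsilon$. ∎

## 7 Appendix

We use (S) and the following case of [12, Theorem 3.2.39].

**(M)** *If $X\subset\mathbb R^2$ is a Lipschitz image of a compact subset of $\mathbb R$, then its open $t$-neighborhood $X_t$ satisfies $|X_t|/t\to2\mathcal H^1(X)$ as $t\to0$.*

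**Lemma 8 (Covering lemma).** *Let $D\subset\Omega\subset\mathbb R^2$ have finite perimeter.*

*(a) Let $\Gamma\subset\overline\Omega$ be a finite union of rectifiable curves, and let $\tau>0$. There are a polygon $G$ and a Lipschitz function $\zeta:\overline\Omega\to[0,1]$ such that*
$$|G\triangle D|\le\tau,\qquad P(G)\le P(D)+\int_\Gamma\theta_D\,d\mathcal H^1+\tau,$$
$$\zeta=1\text{ on }\Gamma,\qquad\operatorname{spt}\zeta\subset G,\qquad\nabla\zeta=0\text{ a.e. in }D .$$

*(b) If $F_0(D)<\infty$, then $\theta_D=0$ almost everywhere on $\Gamma_N$.*

*Proof.* (a) It suffices to obtain errors $C\tau$ for small $\tau$. Put $P_\Gamma=P(D)+\int_\Gamma\theta_D\,d\mathcal H^1$.

*Step 1: Thickening the curves.* Choose a compact set $\Sigma\subset\partial^*D\cap\Omega$, contained in finitely many $C^1$ arcs, with $P(D;\Omega\setminus\Sigma)\le\tau$. Let $X=\Gamma\cup\Sigma$ and $V=\Omega\setminus D$. Let $\vartheta$ be the density of $V$, which exists $\mathcal H^1$-almost everywhere.

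Up to arbitrarily small length, $X$ consists of finitely many disjoint compact pieces of rotated $C^1$ graphs with arbitrarily small slopes. Through each point of a piece, take the centered segment of length $2t$ perpendicular to the base of its graph. For small $t$, these segments are disjoint and lie in $X_t$. By (S) and Fatou's lemma,
$$\liminf_{t\to0}\frac{|X_t\setminus V|}{t}\ge\int_X2(1-\vartheta)\,d\mathcal H^1 .$$
Subtracting this from (M) gives
$$\limsup_{t\to0}\frac{|X_t\cap V|}{t}\le\int_X2\vartheta\,d\mathcal H^1\le P_\Gamma .$$

The function
$$u=\min\Big\{1,\frac{(t-\operatorname{dist}(\cdot,X))_+}{t-t^2}\Big\}$$
equals $1$ on $X_{t^2}$. Fix $t$ so small that $\int_V|\nabla u|\le P_\Gamma+\tau$ and $|X_t|\le\tau^2$.

*Step 2: The cutoff function.* Divide $\overline\Omega$ into congruent closed cells similar to $\overline\Omega$, with shorter side $r\ll t^2$. For a cell $Q$, let $Q^*$ be the rectangle formed by $Q$ and its neighbors. Call $Q$ *clean* if
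$$Q^*\cap X=\emptyset\qquad\text{and}\qquad P(D;\operatorname{int}Q^*)\le r/3 .$$

For a clean cell, $\chi_D$ is essentially constant on each vertical segment across $Q^*$, except for positions of measure at most $r/3$. The same holds for horizontal segments. By Fubini's theorem, almost all these constants agree. Call $Q$ *full* if the constant is $1$ and *empty* if it is $0$. The corresponding phase occupies at least two thirds of each cell in $Q^*$, so full and empty cells are never neighbors.

Let $Q=I_1\times I_2$ be empty, and write $Q^*=I_1^*\times I_2^*$. Choose Lipschitz functions $a_j:I_j^*\to[0,1]$ which equal $1$ on $I_j$ and vanish at the endpoints of $I_j^*$ outside $I_j$. We can require that $a_1'$ and $a_2'$ vanish except at the positions of void vertical and horizontal segments, respectively. This is possible because such positions have measure at least $2r/3$ in each row and column.

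The function $\zeta_Q=a_1(x_1)a_2(x_2)$, extended by zero, is Lipschitz on $\overline\Omega$ and satisfies $\nabla\zeta_Q=0$ almost everywhere in $D$. Set
$$\zeta=\prod_{Q\text{ empty}}(1-\zeta_Q).$$
Then $\zeta=1$ on $X$ and $\nabla\zeta=0$ almost everywhere in $D$. Its support lies in the union $K$ of all cells that are not empty.

*Step 3: The polygon.* At most $C\tau/r$ cells with $Q^*\cap X=\emptyset$ fail to be clean. Outside $X_{t^2/2}$, every side between $K$ and an empty cell belongs to one of them. Hence $P(K;\Omega\setminus X_{t^2/2})\le C\tau$.

Moreover, $K\to D$ as $r\to0$. Indeed, the total area of the cells that are not clean tends to zero, and in a clean cell the minority phase has area at most $CrP(D;\operatorname{int}Q^*)$.

Take $r$ small, let $K'$ be a sufficiently thin neighborhood of $K$, and put $w=\max\{\chi_{K'},u\}$. Then
$$|Dw|(\Omega)\le C\tau+\int_{\Omega\setminus K'}|\nabla u|\,dx\le P_\Gamma+C\tau,\qquad\|w-\chi_D\|_{L^1}\le C\tau^2 .$$
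Reflection at $\partial\Omega$, mollification and interpolation replace $w$ by a continuous piecewise affine function which equals $1$ on $K$ and satisfies bounds of the same form. By the coarea formula, there is a non-nodal level $s\in(\tau,1-\tau)$ such that the polygon $G=\{w>s\}\supset K$ satisfies
$$P(G)\le\frac{P_\Gamma+C\tau}{1-2\tau},\qquad|G\triangle D|\le C\tau .$$
This proves (a).

(b) Almost every $x\in\Gamma_N$ is a Lebesgue point of $g$ with $g(x)\ne0$ and $P(D;\Omega\cap B_r(x))=o(r)$. Suppose that $D$ has density zero at such a point. Take a small square $Q\subset\overline\Omega$ with $x$ as the midpoint of one side. The construction of $\zeta_Q$ in Step 2 applies to this square.

The field $v=\zeta_Q\,g(x)$ vanishes on $\Gamma_D$, has no strain in $D$, and satisfies $\int_{\Gamma_N}g\cdot v\,d\mathcal H^1>0$. Testing with its multiples gives $F_0(D)=\infty$, a contradiction. ∎
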